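# Optimal Accuracy of Sliced-Wasserstein Embeddings for Multisets and Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the squared sliced Wasserstein distance can be represented by a squared Euclidean distance in $\mathbb R^m$. For distributions on the unit ball of $\mathbb R^d$, the Fourier Sliced-Wasserstein embedding of Amir and Dym has standard error at most $13/\sqrt m$, regardless of $d$ and of the support size.

We find the smallest error attainable by *any* embedding, up to a universal constant factor, for all $m$ and $d$. Its order is $m^{-3/2}$ on the line, $m^{-3/2}\log m$ in the plane, and $m^{-1/2-2/d}$ for fixed $d\ge3$. The best bound that does not depend on $d$ has order $1/(\sqrt m\log^2m)$. The lower bounds come from the interference pattern formed by the projections of two parallel rows of atoms.

We also show that a single deterministic, continuous embedding has error $O(1/\sqrt{dm})$ on *all* pairs of distributions simultaneously. This is optimal up to logarithmic factors when $C\log m\le d\le m$.

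## 1 Introduction

Point clouds and other unordered data are often modeled as multisets or distributions over $\mathbb R^d$. To search, cluster or learn from such data, one typically maps each input to a vector in $\mathbb R^m$. The distances between these vectors should reflect a meaningful distance between the inputs.

Amir and Dym (2025) introduced the *Fourier Sliced-Wasserstein (FSW) embedding* for this purpose. They proved that it is bi-Lipschitz on multisets of bounded size, and that no finite-dimensional embedding of distributions is bi-Lipschitz for the Wasserstein distance. On general distributions their guarantee is additive: the squared Euclidean distance estimates the squared sliced Wasserstein distance $\mathcal{SW}^2$, with a standard error that depends on neither the dimension nor the number of points. We ask how far this guarantee can be improved.

Let $\mathcal P(B)$ be the set of Borel probability measures on the closed unit ball $B\subset\mathbb R^d$. On a ball of radius $R$, all errors below are multiplied by $R^2$.

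**Definition.** A *random embedding* is a family $(E(\mu))_{\mu\in\mathcal P(B)}$ of random vectors in $\mathbb R^m$, defined on one probability space. Its *error* is
$$\operatorname{err}(E)=\sup_{\mu,\nu}\Big(\mathbb E\big[\big(\|E(\mu)-E(\nu)\|^2-\mathcal{SW}^2(\mu,\nu)\big)^2\big]\Big)^{1/2}.$$
We write $\varepsilon(m,d)$ for the infimum of $\operatorname{err}(E)$ over all random embeddings, and $u(m,d)\ge\varepsilon(m,d)$ for the infimum over deterministic ones.

The embedding may be biased or discontinuous, and it need not use slices. In this notation, Corollary 3.3 of Amir and Dym gives $\varepsilon(m,d)\le13/\sqrt m$. That result treats one pair of inputs at a time, so it does not bound $u(m,d)$.

**Main goal.** Determine $\varepsilon(m,d)$, and decide whether a dimension-free bound also holds for $u(m,d)$.

**Main results.** Throughout, $c,C>0$ denote universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Let $k=k(m,d)$ be the least positive integer with $\binom{d+k}{d}\ge m$, and put
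$$\rho(m,d)=\begin{cases}1/m,&d=1,\\ \log(2m)/m,&d=2,\\ 1/\big(k(k+d)\big),&d\ge3.\end{cases}$$

1. **Optimal error.** For all $m,d\ge1$, we have $\varepsilon(m,d)\asymp\rho(m,d)/\sqrt m$. An explicit unbiased embedding attains this order (Corollary 4.3).
2. **Optimal dimension-free bound.** We have $\sup_d\varepsilon(m,d)\asymp1/(\sqrt m\log^2(2m))$. Thus the bound $13/\sqrt m$ can be improved by a factor of order $\log^2m$, and no further (Corollary 4.3).
3. **Comparison with FSW.** The error of the FSW embedding has order exactly $1/(d\sqrt m)$ (Proposition 4.4). It is therefore optimal up to a constant when $m$ is at most a fixed power of $d$. In fixed dimension it loses a power of $m$: for $d=3$, the optimal rate is $m^{-7/6}$.
4. **All pairs at once.** A continuous embedding achieves $u(m,d)\le C/\sqrt{dm}$. For $C\log m\le d\le m$, this is sharp up to a factor $C\log^{9/2}m$ (Theorem 4.6).

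The last result uses a dimension-reduction theorem for arbitrary finite subsets of Hilbert space (Theorem 4.5).

## 2 Problem setting

We first restate the problem in Hilbert space, and then review related work.

### 2.1 Theoretical background

**Sliced quantile functions.** For $v\in\mathbb R^d$ and $t\in[0,1)$, let
$$Q_\mu(v,t)=\inf\{s:\mu\{x:v^Tx\le s\}>t\}.$$
This function is nondecreasing in $t$ and positively homogeneous in $v$. If every point of a distribution on the line moves by at most $\eta$, so does every quantile. Hence, for $\mu\in\mathcal P(B)$, the function $Q_\mu$ is $1$-Lipschitz in $v$.

**Sliced Wasserstein distance.** Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $H=L^2(\sigma\otimes dt)$. The sliced Wasserstein distance (Bonneel et al., 2015) is $\mathcal{SW}(\mu,\nu)=\|Q_\mu-Q_\nu\|_H$. Our task is therefore to embed the set
$$K_d=\{Q_\mu:\mu\in\mathcal P(B)\}\subset H.$$
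This set is compact, because $\mathcal{SW}$ is at most the $2$-Wasserstein distance. It contains $Q_{\delta_0}=0$, and
$$\|Q_\mu\|^2=\frac1d\int\|x\|^2d\mu\le\frac1d.\tag{1}$$

**Kolmogorov widths.** For a subset $K$ of a Hilbert space, let
$$\operatorname{wid}_n(K)=\inf_{\dim V\le n}\ \sup_{x\in K}\operatorname{dist}(x,V),$$
where $V$ ranges over linear subspaces.

**Gaussian processes.** An *isonormal process* $Z$ on a Hilbert space is a centered Gaussian process with $\mathbb E Z(x)Z(y)=\langle x,y\rangle$.

### 2.2 Existing methods

The isometry $\mu\mapsto Q_\mu$ underlies sliced Wasserstein kernels (Kolouri et al., 2016) and the discretized embedding of Naderializadeh et al. (2021). The FSW embedding, with our normalization, consists of $m$ independent coordinates $m^{-1/2}E^{\rm FSW}(\mu;v,\xi)$, where
$$E^{\rm FSW}(\mu;v,\xi)=2(1+\xi)\int_0^1Q_\mu(v,t)\cos(2\pi\xi t)\,dt.$$
Here $v\sim\sigma$, and $\xi\ge0$ is independent of $v$ with density $(1+\xi)^{-2}$. To our knowledge, its guarantee is the best previous bound on $\varepsilon(m,d)$, and no lower bound was known.

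Several recent works address neighboring questions. Dym et al. (2025) bound the distortion of sorting embeddings, in a dimension that grows with the number of points. Letrouit and Mérigot (2026) prove bi-Hölder estimates for embeddings into Banach spaces. Akbari et al. (2026) compress slices by optimal quantization. Leluc et al. (2024) and Clément and Steinerberger (2026) improve the numerical integration over $v$, the former using spherical harmonics. These integration methods compute one-dimensional distances exactly, so they do not represent an input by finitely many coordinates.

Our proofs use several known ideas. Treating a main subspace exactly and sketching the remainder is classical variance reduction; see, for example, Meyer et al. (2021). We use the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001), and we bound widths from below through covariance operators, as in Ismagilov (1968) and Siegel and Xu (2024).

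Alon and Klartag (2017) studied additive dimension reduction for $n$ points, using the low-$M^*$ estimate. Giving some points better guarantees than others is the idea of prioritized embeddings (Elkin et al., 2015). Correcting a random projection through convex duality goes back to Mahabadi et al. (2018) and Narayanan and Nelson (2019). Theorem 4.5 combines these ideas with generic chaining.

## 3 Proposed method

Our embedding records a carefully chosen set of coefficients of $Q_\mu$ and takes a Gaussian sketch of the rest. The choice exploits the fact that monotonicity in $t$ limits how much $Q_\mu$ can oscillate in $v$ and $t$ simultaneously.

Fix an orthonormal basis of spherical harmonics $Y$. A harmonic of degree $\ell$ has Laplace eigenvalue $\lambda(Y)=\ell(\ell+d-2)$. For $d=1$ there are two basis functions, both with $\lambda=0$. For a dyadic interval $I\subseteq[0,1)$, let $h_I$ be the Haar function equal to $-|I|^{-1/2}$ on the left half of $I$ and to $|I|^{-1/2}$ on the right half.

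**Definition 3.1.** For $M\ge1$, let $V_M\subset H$ be spanned by

- the functions $Y(v)$ with $\lambda(Y)\le M$, and
- the functions $Y(v)h_I(t)$ with $|I|\ge1/M$ and $\lambda(Y)\le\min\{M,M^2|I|^2\}$.

Let $P$ be the orthogonal projection onto $V_M$, and let $Z_1,\dots,Z_r$ be independent isonormal processes on $H$. Define
$$E_{M,r}(\mu)=\Big(PQ_\mu,\ \big(r^{-1/2}Z_j(Q_\mu-PQ_\mu)\big)_{j=1}^r\Big)\in\mathbb R^{\dim V_M+r}.\tag{2}$$

**Theorem 3.2** (Proof in Appendix A.1). *Every $\mu\in\mathcal P(B)$ satisfies $\operatorname{dist}(Q_\mu,V_M)^2\le21/M$.*

For $f=Q_\mu-Q_\nu$, the squared distance between the two embeddings has the law of
$$\|Pf\|^2+\|f-Pf\|^2\,\chi_r^2/r.\tag{3}$$
Since $\chi^2_r/r$ has mean $1$ and variance $2/r$, we obtain the following.

**Corollary 3.3.** *The embedding $E_{M,r}$ is unbiased, and $\operatorname{err}(E_{M,r})\le119/(M\sqrt r)$.*

## 4 Theoretical results

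We now show that, for suitable $M$ and $r$, no embedding of the same dimension improves on (2) by more than a constant factor. The first step holds for general sets. Define $\varepsilon_m(K)$ in the same way as $\varepsilon(m,d)$, with $K$ in place of $K_d$.

**Theorem 4.1** (Proof in Appendix A.2). *If $K$ is a compact subset of a real Hilbert space and $0\in K$, then*
$$\frac{\operatorname{wid}_{2m}(K)^2}{6\sqrt m}\le\varepsilon_m(K)\le\frac{8\operatorname{wid}_{\lfloor m/2\rfloor}(K)^2}{\sqrt m}.$$

Thus linear approximation controls even nonlinear embeddings. The main work is to compute the widths.

**Theorem 4.2** (Proof in Appendices A.1 and A.3). *For all $n,d\ge1$, we have $\operatorname{wid}_n(K_d)^2\asymp\rho(n,d)$.*

The lower bound uses two parallel rows of equally spaced atoms, each with about $L$ atoms up to a constant factor. As $v$ turns, one projected row slides along the other. The gaps between consecutive projected atoms then oscillate with amplitude of order $1/L$ and frequency of order $L$. The offset between the rows selects the oscillation in $v$, and the weights independently select the oscillation in $t$.

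**Corollary 4.3.** *For all $m,d\ge1$,*
$$\varepsilon(m,d)\asymp\frac{\rho(m,d)}{\sqrt m},\qquad\sup_d\varepsilon(m,d)\asymp\frac1{\sqrt m\,\log^2(2m)}.$$
*For fixed $d\ge3$, the first quantity has order $m^{-1/2-2/d}$, with constants depending on $d$.*

*Proof.* Doubling $m$ changes $\rho(m,d)$ by a bounded factor (Lemma A.1). The first formula therefore follows from Theorems 4.1 and 4.2, together with (1) when $m=1$. For fixed $d$, the integer $k$ has order $m^{1/d}$.

For $d\ge3$, the inequality $1+\log x\le2\sqrt x$ gives
$$\log m\le\log\binom{d+k}{k}\le k\log\frac{e(d+k)}k\le2\sqrt{k(k+d)}.$$
Hence $\rho(m,d)\le C/\log^2(2m)$, and this bound is clear for $d\le2$. Conversely, take $d=\max\{3,\lceil\log_2m\rceil\}$. Then $\binom{2d}d\ge m$, so $k\le d$ and $\rho(m,d)\ge1/(2d^2)$. ∎

The lower bound depends only on the Gram matrix of finitely many distributions. By density, it also holds for embeddings defined only on multisets of unrestricted size. For $d\ge3$, the proof also applies to distributions with at most $C\sqrt{k(k+d)/d}$ atoms. In particular, $O(\sqrt{\log m})$ atoms suffice for the dimension-free lower bound.

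Next, we compare the optimum with the FSW embedding.

**Proposition 4.4** (Proof in Appendix A.4). *The FSW embedding with $m$ coordinates has error $\asymp1/(d\sqrt m)$.*

For $d\ge3$, the ratio of this error to the optimum is $\asymp k(k+d)/d$. It stays bounded exactly when $\log m/\log d$ does.

We turn to deterministic embeddings. The usual uniform bound for a random projection involves the Gaussian width of the set, which is a chaining sum of distances. The next theorem shows that a nonlinear map needs only the corresponding sum of *squared* distances.

**Theorem 4.5** (Proof in Appendix A.5). *Let $X$ be a finite subset of a real Hilbert space. Let $X_0=\{0\},X_1,X_2,\dots$ be subsets of $X$ with $|X_j|\le2^{2^j}$, and put*
$$\Gamma=\max_{x\in X}\sum_{j\ge0}2^{j/2}\operatorname{dist}(x,X_j)^2.$$
*For every $m\ge1$ there is a map $E:X\to\mathbb R^m$ such that*
$$|\langle E(x),E(y)\rangle-\langle x,y\rangle|\le C\Gamma/\sqrt m\qquad\text{for all }x,y\in X.$$

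This suits our problem because $\mathcal{SW}^2$ is dominated by a Hilbert norm of $\mu-\nu$.

**Theorem 4.6** (Proof in Appendix A.6). *For all $m,d\ge1$ there is a continuous map $E:\mathcal P(B)\to\mathbb R^m$ with*
$$\sup_{\mu,\nu}\Big|\|E(\mu)-E(\nu)\|^2-\mathcal{SW}^2(\mu,\nu)\Big|\le\frac C{\sqrt{dm}}.$$
*Conversely, if $m\ge2$ and $C\log m\le d\le m$, then $u(m,d)\ge c/(\sqrt{dm}\,\log^{9/2}m)$.*

In this range, requiring accuracy on all pairs at once costs a factor $\sqrt d$, up to logarithms.

## 5 Conclusion

We determined the optimal standard error of sliced-Wasserstein embeddings for every input and output dimension. We also showed that the dimension-free rate $m^{-1/2}$ is attainable on all pairs simultaneously.

Two questions remain open. We have not determined $u(m,d)$ for fixed $d$, and its dimension-free value is located only between $c/(\sqrt m\log^2(2m))$ and $C/\sqrt m$. Also, our results concern accuracy, with unoptimized constants. We do not know whether the optimal rates can be reached at the computational cost of the FSW embedding.

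## A Proofs

Appendices A.1–A.4 treat random embeddings. Appendices A.5 and A.6 treat deterministic embeddings and can be read independently.

### A.1 Upper bounds on the widths

Write $D(k)=\binom{d+k}d=\prod_{j=1}^d(1+k/j)$.

**Lemma A.1.** *The function $\rho(m,d)$ is nonincreasing in $m$. Moreover, $\rho(1,d)\asymp1/d$ and $\rho(\max\{2,d\}\,m,d)\ge\rho(m,d)/9$.*

*Proof.* Only the last claim for $d\ge3$ needs an argument. For $k\ge1$,
$$\frac{D(3k)}{D(k)}=\prod_{j=1}^d\frac{3k+j}{k+j}\ge\prod_{j=1}^d\frac{3+j}{1+j}=\frac{(d+2)(d+3)}6\ge d.$$
Hence $k(dm,d)\le3k(m,d)$. ∎

*Proof of Theorem 3.2.* Let $\Pi_\Lambda$ be the projection onto the harmonics with eigenvalue at most $\Lambda$. Every Lipschitz function $g$ on the sphere satisfies
$$\|g-\Pi_\Lambda g\|^2\le\|\nabla g\|^2/\Lambda.\tag{4}$$
For $d=1$ the left side is zero. By (4), the coefficients of $Q_\mu$ with $\lambda(Y)>M$ contribute at most $1/M$ to the squared distance from $V_M$.

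For a dyadic interval $I$, let $g_I(v)$ be the average of $Q_\mu(v,\cdot)$ on the right half of $I$ minus its average on the left half. The Haar coefficient at $I$ is $\frac12|I|^{1/2}g_I(v)$. The function $g_I$ is $2$-Lipschitz and takes values in $[0,2]$.

Put $\tau_I=1/(M|I|)$. The remaining omitted coefficients contribute at most $\frac14\sum_I|I|r_I$, where
$$r_I=\|g_I\|^2\ \text{ if }\tau_I>1,\qquad r_I=\|g_I-\Pi_{\tau_I^{-2}}g_I\|^2\ \text{ if }\tau_I\le1.$$
We claim that
$$r_I\le10\,\|\min\{g_I,\tau_I\}\|^2.\tag{5}$$
If $\tau_I>1$, this follows from $g_I\le2\min\{g_I,\tau_I\}$. Otherwise, write $g_I=\min\{g_I,\tau_I\}+(g_I-\tau_I)_+$. The gradient of the second term has norm at most $2$ and vanishes almost everywhere outside $\{g_I>\tau_I\}$. Applying (4) to that term gives
$$r_I\le2\|\min\{g_I,\tau_I\}\|^2+8\tau_I^2\,\sigma\{g_I>\tau_I\},$$
which implies (5).

Now fix $v$. Let $\zeta$ be the Stieltjes measure of $Q_\mu(v,\cdot)$ on $(0,1)$, which has mass at most $2$. Let $o_I$ be the mass it gives to the interior of $I$, so that $g_I(v)\le o_I$. Put $q_I=o_I/\tau_I=M|I|o_I$. Summing only over intervals with $o_I>0$, we have
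$$\sum_I|I|\min\{o_I,\tau_I\}^2=\frac1M\sum_Io_I\min\{q_I,q_I^{-1}\}=\frac1M\int\sum_{I:\,t\in\operatorname{int}I}\min\{q_I,q_I^{-1}\}\,d\zeta(t).$$
Along the nested intervals containing $t$, the number $q_I$ drops by a factor of at least $2$ at each step. The inner sum is therefore at most $4$, and the whole expression is at most $8/M$. Integrating over $v$ and using (5),
$$\operatorname{dist}(Q_\mu,V_M)^2\le\frac1M+\frac{10}4\cdot\frac8M=\frac{21}M.\qquad∎$$

*Proof of the upper bound in Theorem 4.2.* A harmonic $Y$ with $\lambda(Y)\le M$ appears in at most $2M/\max\{1,\sqrt{\lambda(Y)}\}$ basis functions of $V_M$. Hence $\dim V_M\le4M$ for $d=1$, and $\dim V_M\le CM\log(2M)$ for $d=2$. Theorem 3.2 settles these two cases, with (1) covering bounded $n$.

Let $d\ge3$ and $m\ge1$. Take $k=k(m,d)$ and $M=k(k+d-2)\ge k(k+d)/2$. There are at most $2\binom{\ell+d-2}{d-2}$ harmonics of degree $\ell$, and they satisfy $\max\{1,\sqrt\lambda\}\ge(\ell+1)/2$. The ratio
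$$\binom{\ell+d-2}{d-2}\Big/(\ell+1)=\prod_{j=2}^{d-2}(1+\ell/j)$$
is nondecreasing in $\ell$. Summing over $0\le\ell\le k$ gives
$$\dim V_M\le8M\binom{k+d-2}{d-2}\le8d^2D(k)\le8d^2(d+1)m\le d^6m.$$
Here we used $D(k)\le(d+1)D(k-1)\le(d+1)m$. Thus $\operatorname{wid}_{d^6m}(K_d)^2\le42\rho(m,d)$.

For $n\ge d^6$, take $m=\lfloor n/d^6\rfloor$. Then $n\le d^7m$, so $\rho(m,d)\le9^7\rho(n,d)$ by Lemma A.1. For $n<d^6$, the same lemma and (1) give $\operatorname{wid}_n(K_d)^2\le1/d\le C\rho(n,d)$. ∎

### A.2 From widths to embeddings

*Proof of Theorem 4.1.* For the upper bound, let $V$ have dimension at most $\lfloor m/2\rfloor$, and put $\eta=\sup_{x\in K}\operatorname{dist}(x,V)$. Use the construction (2) with this subspace and $r=\lceil m/2\rceil$. By (3), its error is at most $4\eta^2\sqrt{2/r}\le8\eta^2/\sqrt m$.

For the lower bound, we may assume that $\eta=\operatorname{wid}_{2m}(K)$ is positive. Choose $x_1,\dots,x_{2m}\in K$ whose Gram matrix $G$ has maximal determinant. This determinant is positive. By maximality, each $x_j$ is a point of $K$ farthest from the span of the others. That distance equals $(G^{-1})_{jj}^{-1/2}$ and is at least $\eta$. Hence $\operatorname{tr}G^{-1}\le2m/\eta^2$.

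The $m$ smallest eigenvalues of $G$ therefore have harmonic mean at least $\eta^2/2$, so their squares sum to at least $m\eta^4/4$. By the Eckart–Young theorem,
$$\|G-\tilde G\|_F^2\ge m\eta^4/4\qquad\text{whenever }\operatorname{rank}\tilde G\le m.$$
Given a random embedding $E$, apply this to $\tilde G_{ij}=\langle E(x_i)-E(0),E(x_j)-E(0)\rangle$. By polarization, each entry of $G-\tilde G$ has root mean square at most $\frac32\operatorname{err}(E)$. Taking expectations gives $9m^2\operatorname{err}(E)^2\ge m\eta^4/4$. ∎

### A.3 Lower bounds on the widths

We first combine quantile functions to produce a plane wave in $v$ times a comb in $t$. We then randomize the wave and the comb so that no small subspace captures them.

Fix a subspace $V\subset H$ of dimension at most $n$, and let $\eta=\sup_{f\in K_d}\operatorname{dist}(f,V)$. In this subsection all spaces are complexified, which does not change $\eta$.

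Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. Extend each $f\in H$ to $v\in\mathbb R^d$ by positive homogeneity, so that
$$\|f\|^2_{L^2(\gamma_d\otimes dt)}=d\,\|f\|_H^2.\tag{6}$$
Write $v=(s,z)\in\mathbb R\times\mathbb R^{d-1}$, and put $e_\omega(z)=e^{i\omega^Tz}\in L^2(\gamma_{d-1})$. For $d=1$, this space is $\mathbb C$ and $e_\omega=1$. For a vector $\psi$, we write $\psi\psi^*$ for the operator $g\mapsto\langle g,\psi\rangle\psi$.

Call the parameters $(L,h,y,w,\theta)$ *admissible* if $L\ge1$ is an integer, $y\in\mathbb R^{d-1}$, and
$$0<h\le\frac1{32L}\le w\le\frac1{16L},\qquad0\le\theta\le\frac12,\qquad\|y\|\le\frac L{200}.$$
The associated *comb* is the following unit vector of $L^2[0,1]$:
$$\chi=(8Lh)^{-1/2}\sum_{j=0}^{8L-1}(-1)^j\mathbf 1_{[\theta+jw,\ \theta+jw+h)}.$$

**Lemma A.2.** *For admissible parameters there is $F\in H$ with $\operatorname{dist}(F,V)^2\le3L\eta^2/h$ such that, for every $s\in[1,2]$:*

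1. *$\|F(s,z,\cdot)\|_{L^2[0,1]}\le1$ for all $z$.*
2. *If $\phi\in L^2(\gamma_{d-1})$ satisfies $\|\phi\|\le1$ and $|\langle e_{\pi y/s},\phi\rangle|\ge\frac12$, then $|\langle F(s,\cdot,\cdot),\phi\otimes\chi\rangle|\ge\frac1{100}$.*

*Proof.* For $b\in[-1,1]$, define
$$\mu_{\theta,b}=\theta\delta_0+w\sum_{j=1}^{6L-1}\delta_{(j,0)}+w\sum_{j=2L}^{4L-1}\delta_{(j+b,\,y)}+\big(1-\theta-(8L-1)w\big)\delta_{(6L,0)}.$$
Both $\mu_{\theta,b}$ and $\mu_{\theta+h,b}$ are probability measures on the ball of radius $6L$. By scaling, their quantile functions lie within $6L\eta$ of $V$. Put
$$\Delta_b=Q_{\mu_{\theta,b}}-Q_{\mu_{\theta+h,b}},\qquad F=-\frac1{\sqrt{48Lh}}\cdot\frac12\int_{-1}^1e^{-i\pi b}\Delta_b\,db.$$
Then $\operatorname{dist}(F,V)^2\le(12L\eta)^2/(48Lh)=3L\eta^2/h$.

Fix $v=(s,z)$ with $s\in[1,2]$. Passing from $\theta$ to $\theta+h$ moves projected mass $h$ from $6Ls$ to $0$. Hence $\Delta_b(v,\cdot)$ is nonnegative and has integral $6Lsh$. Replacing $b$ by $0$ moves each projected atom by at most $s$, so $|\Delta_b-\Delta_0|\le2s$.

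Since $e^{-i\pi b}$ has mean zero, the function $\frac12\int e^{-i\pi b}\Delta_b(v,\cdot)\,db$ has supremum norm at most $2s$. Its $L^1$ norm is at most $6Lsh$. Its squared $L^2$ norm is thus at most $12Ls^2h\le48Lh$, which proves part 1.

For part 2, suppose first that $|z^Ty|<L$, and put $a=b+z^Ty/s$. Then $|a|<2L$, so the second row projects into $(0,6Ls)$. For $0\le x<6L$, the projected distribution function at $sx$ equals $\theta+wN(x)$, where
$$N(x)=\lfloor x\rfloor+\#\{2L\le j<4L:j+a\le x\}\in\{0,\dots,8L-1\}.$$
Consequently $Q_{\mu_{\theta,b}}(v,t)=s\int_0^{6L}\mathbf 1[\theta+wN(x)\le t]\,dx$, and
$$\Delta_b(v,t)=s\int_0^{6L}\mathbf 1\big[\theta+wN(x)\le t<\theta+wN(x)+h\big]\,dx.$$
Each interval in the last integrand is a tooth of the comb. Hence
$$\langle\Delta_b(v,\cdot),\chi\rangle=s\sqrt{\frac h{8L}}\int_0^{6L}(-1)^{N(x)}dx.$$

The second summand of $N(x)$ is odd exactly on the $L$ intervals $[a+2j,a+2j+1)$ with $L\le j<2L$. Since $\int_0^{6L}(-1)^{\lfloor x\rfloor}dx=0$, the last integral equals $-2L\,T(a)$, where
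$$T(a)=\int_a^{a+1}(-1)^{\lfloor x\rfloor}dx=1-2\operatorname{dist}(a,2\mathbb Z).$$
This triangle wave satisfies $\frac12\int_{-1}^1e^{-i\pi b}T(a_0+b)\,db=4\pi^{-2}e^{i\pi a_0}$. We conclude that
$$\langle F(s,z,\cdot),\chi\rangle=\frac s{\pi^2\sqrt6}\,e_{\pi y/s}(z)\qquad\text{when }|z^Ty|<L.\tag{7}$$

Both sides of (7) have modulus at most $1$ for every $z$. By Chebyshev's inequality, $\gamma_{d-1}\{|z^Ty|\ge L\}\le200^{-2}$. The two sides therefore differ by at most $1/100$ in $L^2(\gamma_{d-1})$. Since $\pi^2\sqrt6<25$, the inner product in part 2 has modulus at least $\frac1{50}-\frac1{100}$. ∎

**Lemma A.3.** *Let the admissible parameters be random, with $L/h\le A$. Suppose that for each $s\in[1,2]$ there is a random $\phi$ as in part 2 of Lemma A.2 such that $\psi=\phi\otimes\chi$ satisfies*
$$n\,\|\mathbb E\psi\psi^*\|_{\rm op}\le200^{-2}.\tag{8}$$
*Then $\eta^2\ge c/(dA)$.*

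*Proof.* Fix a basis of $V$. For almost every $s$, the restrictions of its elements to that value of $s$ span a subspace $V_s\subset L^2(\gamma_{d-1}\otimes dt)$ of dimension at most $n$. Let $P_s$ be the projection onto $V_s$, and write $F_s=F(s,\cdot,\cdot)$. Since $\|F_s\|,\|\psi\|\le1$,
$$\tfrac1{100}\le|\langle F_s,\psi\rangle|\le\operatorname{dist}(F_s,V_s)+\|P_s\psi\|.$$
By (8), $\mathbb E\|P_s\psi\|^2\le200^{-2}$. Hence $\mathbb E\operatorname{dist}(F_s,V_s)^2\ge200^{-2}$. Integrate over $s\in[1,2]$ against $\gamma_1$ and use (6). This gives $c\le d\,\mathbb E\operatorname{dist}(F,V)^2\le3dA\eta^2$. ∎

From now on, conditionally on $(L,h,y)$, the parameters $w$ and $\theta$ are independent and uniform on their admissible intervals.

**Lemma A.4.** *For fixed $L,h$ and $s\in[1,2]$,*
$$\mathbb E_{w,\theta}\,\chi\chi^*\preceq18h\,\mathrm{Id},\qquad\int_{\mathbb R^{d-1}}e_{\pi y/s}e_{\pi y/s}^*\,dy\preceq2^{d-1}\,\mathrm{Id}.$$

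*Proof.* Let $\chi_0$ be the comb with $\theta=0$, and extend $g\in L^2[0,1]$ by zero. Enlarging the range of $\theta$ to $\mathbb R$ and applying Plancherel's theorem gives
$$\mathbb E_\theta|\langle g,\chi\rangle|^2\le2\int|\hat g(\xi)|^2|\hat\chi_0(\xi)|^2d\xi.$$
Moreover,
$$|\hat\chi_0(\xi)|^2\le\frac h{8L}|S(w|\xi|)|^2,\qquad S(x)=\sum_{j=0}^{8L-1}(-1)^je^{2\pi ijx}.$$
The variable $w|\xi|$ is uniform on some interval $[x_0,2x_0]$. If $x_0\le1/8$, then $|S(x)|^2\le\cos^{-2}(\pi x)\le2$ on this interval. Otherwise, since $|S|^2$ is $1$-periodic with mean $8L$, its average on the interval is at most $8L(x_0+1)/x_0\le72L$. In both cases $\mathbb E_w|\hat\chi_0(\xi)|^2\le9h$, which proves the first bound.

For the second, apply Plancherel's theorem to the product of $g\in L^2(\gamma_{d-1})$ and the Gaussian density. This yields
$$\int|\langle g,e_\omega\rangle|^2d\omega\le(2\pi)^{(d-1)/2}\|g\|^2.$$
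Now substitute $\omega=\pi y/s$ and use $s\sqrt{2\pi}/\pi\le2$. ∎

*Proof of the lower bound in Theorem 4.2.* We verify (8) in four cases. In the first three, $\phi=e_{\pi y/s}$. Below, $C_1$ is a sufficiently large universal constant.

**Case $d=1$.** Take $L=1$ and $h=1/(C_1n)$. Lemma A.4 gives (8), so $\eta^2\ge c/n$.

**Case $d=2$.** Put $J=\lceil\frac14\log_2(2n)\rceil$ and $A=C_1n/J$. Draw $L$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$, put $h=L/A$, and draw $y$ uniformly from $[L/400,L/200]$. These parameters are admissible, since $32L^2\le32\sqrt{2n}\le A$. The ranges of $y$ have disjoint interiors, so Lemma A.4 gives
$$\mathbb E\psi\psi^*\preceq\frac1J\sum_L\Big(\frac{400}L\int_{L/400}^{L/200}e_{\pi y/s}e^*_{\pi y/s}\,dy\Big)\otimes\frac{18L}A\,\mathrm{Id}\preceq\frac{14400}{JA}\,\mathrm{Id}.$$
Thus (8) holds, and $\eta^2\ge cJ/n\ge c\log(2n)/n$.

For $d\ge3$, let $k=k(n,d)$, so that $n\le D(k)$. Take
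$$L=\Big\lceil C_1\sqrt{k(k+d)/d}\,\Big\rceil,\qquad h=\frac1{32L},\qquad A=32L^2.$$
Then $dA\asymp k(k+d)$ and $\|\mathbb E\psi\psi^*\|_{\rm op}\le\|\mathbb E\phi\phi^*\|_{\rm op}/L$. It therefore suffices to arrange that
$$D(k)\,\|\mathbb E\phi\phi^*\|_{\rm op}/L\le200^{-2}.\tag{9}$$

**Case $d\ge3$ and $k\ge d$.** Draw $y$ uniformly from $[-r,r]^{d-1}$, where $r=L/(200\sqrt d)\ge C_1k/(200d)$. Lemma A.4 gives $\|\mathbb E\phi\phi^*\|_{\rm op}\le r^{-(d-1)}$. Since $L\ge r$ and $D(k)\le(2ek/d)^d$, the left side of (9) is at most $(400e/C_1)^d$, which is small enough.

**Case $d\ge3$ and $k<d$.** Fix a universal integer $J$ with $\sum_{r=1}^J1/r\ge36$. Take $y=Lu/200$, with $u$ uniform on $\mathbb S^{d-2}$, and put $\omega=\pi y/s$. For large $C_1$, we have $\|\omega\|^2\ge2Jk\ge8$.

Let $\phi$ be the projection of $e_\omega$ onto the Hermite polynomials of degree at least $Jk$. If $(u',\omega',\phi')$ is another such triple, the Hermite generating function gives
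$$\langle\phi,\phi'\rangle=e^{-\|\omega\|^2}\sum_{j\ge Jk}\frac{(\omega^T\omega')^j}{j!}.\tag{10}$$
In particular, $\langle e_\omega,\phi\rangle=\|\phi\|^2$ is the probability that a Poisson variable with mean $\|\omega\|^2$ is at least $Jk$. By Chebyshev's inequality this is at least $1/2$, as Lemma A.2 requires.

Formula (10) also gives $|\langle\phi,\phi'\rangle|\le|u^Tu'|^{Jk}$. Take the two triples independent, and bound the operator norm by the Hilbert–Schmidt norm. The formula for the even moments of a coordinate on $\mathbb S^{d-2}$ gives
$$\|\mathbb E\phi\phi^*\|^2_{\rm op}\le\mathbb E|u^Tu'|^{2Jk}=\prod_{j=1}^{Jk}\Big(1+\frac{d-2}{2j-1}\Big)^{-1}\le\prod_{j=1}^{Jk}\Big(1+\frac d{6j}\Big)^{-1}.$$
Put $x=d/k>1$. For $(r-1)k<j\le rk$,
$$1+\frac d{6j}\ge1+\frac x{6r}\ge(1+x)^{1/(6r)}.$$
By the choice of $J$, it follows that $\|\mathbb E\phi\phi^*\|_{\rm op}\le(1+x)^{-3k}$. On the other hand, $D(k)\le(e(1+x))^k\le(1+x)^{3k}$. The left side of (9) is therefore at most $1/L\le1/C_1$, which is small enough.

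In every case $\eta^2\ge c\rho(n,d)$. Since $V$ was arbitrary, the proof is complete. ∎

### A.4 The error of the FSW embedding

*Proof of Proposition 4.4.* Let $\Delta=E^{\rm FSW}(\mu;v,\xi)-E^{\rm FSW}(\nu;v,\xi)$. Plancherel's theorem for the cosine transform gives $\mathbb E\Delta^2=\mathcal{SW}^2(\mu,\nu)$, as in Amir and Dym's Theorem 3.2. The coordinates are independent, so it suffices to show that $\sup_{\mu,\nu}\operatorname{Var}(\Delta^2)\asymp d^{-2}$.

For $\mu=\delta_{(1,0,\dots,0)}$ and $\nu=\delta_0$, we have $\Delta^2=v_1^2R(\xi)$, where $R$ is a fixed nonconstant continuous function. Conditioning on $\xi$ gives $\operatorname{Var}(\Delta^2)\ge\operatorname{Var}(R(\xi))/d^2$.

For the upper bound, let $p_v(s)=\mu\{x:|v^Tx|>s\}$, and write
$$Q_\mu=\int_0^\infty\big(\mathbf 1[Q_\mu>s]-\mathbf 1[Q_\mu<-s]\big)\,ds.$$
For fixed $v$, each indicator is that of an interval in $t$ of length at most $p_v(s)\le1$. The integral of $\cos(2\pi\xi t)$ over such an interval has modulus at most
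$$\min\{p_v(s),2/(1+\xi)\}\le2p_v(s)^{1/8}(1+\xi)^{-7/8}.$$
Therefore
$$|E^{\rm FSW}(\mu;v,\xi)|\le8(1+\xi)^{1/8}\int_0^\infty p_v(s)^{1/8}ds.$$
We have $\mathbb E(1+\xi)^{1/2}=2$, and the spherical cap bound gives $\mathbb E_vp_v(s)\le2e^{-ds^2/2}$. By the inequalities of Minkowski and Jensen, the $L^4$ norm of $E^{\rm FSW}(\mu;v,\xi)$ is at most $C\int_0^\infty(\mathbb E_vp_v(s))^{1/8}ds\le C/\sqrt d$. Hence $\mathbb E\Delta^4\le C/d^2$. ∎

### A.5 Dimension reduction by chaining

The key lemma makes the error in an inner product depend on the *smaller* of the two sets from which the vectors come.

**Lemma A.5.** *Let $U_1,\dots,U_J\subset\mathbb R^n$ be sets of unit vectors with $|U_j|\le2^{2^{j+1}}$. For every $m\ge1$ there are maps $\phi_j:U_j\to\mathbb R^m$ such that*
$$|\langle\phi_i(u),\phi_j(u')\rangle-\langle u,u'\rangle|\le C\,2^{\min\{i,j\}/2}/\sqrt m\qquad(u\in U_i,\ u'\in U_j).$$

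*Proof.* We may assume that the sets together span $\mathbb R^n$. Let $T$ be the convex hull of $\bigcup_j\pm2^{-j/2}U_j$. Let $\|\cdot\|_T$ be the norm with unit ball $T$, and let $\|p\|_*=\max_{y\in T}\langle p,y\rangle$ be its dual. For a standard Gaussian vector $g$,
$$\mathbb P\{\|g\|_*>t\}\le2\sum_j2^{2^{j+1}}e^{-2^{j-1}t^2},$$
and so $\mathbb E\|g\|_*\le C$.

Let $G$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries. We establish two properties of $G$, each with probability at least $3/4$.

First, the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_{y\in T}\big|\|Gy\|-\|y\|\big|\le C\,\mathbb E\|g\|_*/\sqrt m.$$
By Markov's inequality and homogeneity, with probability at least $3/4$,
$$\|y\|\le\|Gy\|+C\|y\|_T/\sqrt m\qquad\text{for all }y\in\mathbb R^n.$$
The three terms are the support functions of the unit ball of $\mathbb R^n$, of the image under $G^T$ of the unit ball of $\mathbb R^m$, and of $\{\|\cdot\|_*\le C/\sqrt m\}$. The first set is therefore contained in the sum of the other two. In other words, for every $p\in\mathbb R^n$ there is $z(p)\in\mathbb R^m$ with
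$$\|z(p)\|\le\|p\|,\qquad\|G^Tz(p)-p\|_*\le C\|p\|/\sqrt m.\tag{11}$$

Second, for a fixed unit vector $u$, rotation invariance gives
$$G^TGu-u=(\|Gu\|^2-1)u+\|Gu\|\,g^\perp/\sqrt m,$$
where $g^\perp$ is a standard Gaussian vector in $u^\perp$. Since $\mathbb E\|g^\perp\|_*\le\mathbb E\|g\|_*$, this vector lies in $S=\{\|\cdot\|_*\le2\mathbb E\|g\|_*\}$ with probability at least $1/2$. By Gaussian concentration, outside an event of probability $3e^{-ct^2}$, its Euclidean distance from $S$ is at most $t$, and $|\|Gu\|-1|\le t/\sqrt m$.

Take $t=C2^{j/2}$ for $u\in U_j$ and apply a union bound. With probability at least $3/4$, for all $j$ with $2^j\le m$ and all $u\in U_j$, we have $\|Gu\|\le C$ and
$$G^TGu-u=p_{j,u}+q_{j,u},\qquad\|p_{j,u}\|\le\frac{C2^{j/2}}{\sqrt m},\qquad\|q_{j,u}\|_*\le\frac C{\sqrt m}.\tag{12}$$

Fix a matrix $G$ with both properties, and define
$$\phi_j(u)=\begin{cases}Gu-z(p_{j,u}),&2^j\le m,\\ z(u),&2^j>m.\end{cases}$$
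By (11) and (12), in both cases $\|\phi_j(u)\|\le C$ and $\|G^T\phi_j(u)-u\|_*\le C/\sqrt m$.

Now let $i\le j$. If $2^i>m$, the conclusion follows because all the vectors have bounded norm. Otherwise,
$$\langle\phi_i(u),\phi_j(u')\rangle-\langle u,u'\rangle=-\langle z(p_{i,u}),\phi_j(u')\rangle+\langle u,\,G^T\phi_j(u')-u'\rangle.$$
The first term has modulus at most $C2^{i/2}/\sqrt m$ by (11) and (12). So does the second, because $\|u\|_T\le2^{i/2}$. ∎

*Proof of Theorem 4.5.* We may assume that $\Gamma<\infty$. Then $X_J=X$ for some $J\ge1$. Let $\pi_jx$ be a point of $X_j$ nearest to $x$, and put $x_j=\pi_jx-\pi_{j-1}x$. We have
$$x=\sum_{j=1}^Jx_j,\qquad\sum_j2^{j/2}\|x_j\|^2\le5\Gamma.$$
Let $U_j$ consist of the vectors $x_j/\|x_j\|$ with $x\in X$ and $x_j\ne0$. Then $|U_j|\le|X_j||X_{j-1}|\le2^{2^{j+1}}$. Using Lemma A.5, define
$$E(x)=\sum_{j:\,x_j\ne0}\|x_j\|\,\phi_j(x_j/\|x_j\|).$$
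Expanding the inner products gives
$$|\langle E(x),E(y)\rangle-\langle x,y\rangle|\le\frac C{\sqrt m}\sum_{i,j}2^{-|i-j|/4}\big(2^{i/4}\|x_i\|\big)\big(2^{j/4}\|y_j\|\big).$$
The symmetric matrix $(2^{-|i-j|/4})$ has bounded row sums, and hence bounded operator norm. The right side is thus at most $C\Gamma/\sqrt m$. ∎

### A.6 Accuracy on all pairs

We use the following three results.

- **Dudley's inequality** (Talagrand, 2014). For a finite subset $Y$ of Hilbert space with covering numbers $\mathcal N(Y,t)$, and an isonormal process $Z$, we have $\mathbb E\max_YZ\le C\int_0^\infty\sqrt{\log\mathcal N(Y,t)}\,dt$.
- **The majorizing measure theorem** (Talagrand, 2014). For such $Y$, there are subsets $Y_j\subseteq Y$ with $|Y_0|=1$ and $|Y_j|\le2^{2^j}$ such that $\max_{y\in Y}\sum_j2^{j/2}\operatorname{dist}(y,Y_j)\le C\,\mathbb E\max_YZ$. The point in $Y_0$ may be prescribed, since $\operatorname{diam}Y\le C\,\mathbb E\max_YZ$.
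- **Alon's rank bound** (Alon, 2009). Suppose that a real $n\times n$ matrix has diagonal entries of modulus at least $1/2$ and off-diagonal entries of modulus at most $\epsilon$, where $1/(2\sqrt n)\le\epsilon<1/4$. Then its rank is at least $c\log n/(\epsilon^2\log(1/\epsilon))$.

*Proof of the upper bound in Theorem 4.6.* Define $\Psi_\mu\in L^2(\gamma_d\otimes e^{|s|}ds)$ by
$$\Psi_\mu(g,s)=\mu\{x:g^Tx\le s\}-\mathbf 1[0\le s].$$
We use a standard comparison of quantile and distribution functions (see Bobkov and Ledoux, 2019). For $a\le b$, we have $(b-a)^2\le4\int_a^b|s|\,ds$. Apply this to the two quantiles at level $t$, and integrate over $t$ and $g$. By homogeneity and Fubini's theorem,
$$d\,\mathcal{SW}^2(\mu,\nu)\le4\iint|s|\,|\Psi_\mu-\Psi_\nu|\,ds\,d\gamma_d\le8\|\Psi_\mu-\Psi_\nu\|.\tag{13}$$
The last step is the Cauchy–Schwarz inequality with $\int s^2e^{-|s|}ds=4$.

For $x,y\in B$,
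$$\|\Psi_{\delta_x}-\Psi_{\delta_y}\|^2\le\mathbb E\Big[|g^T(x-y)|\big(e^{|g^Tx|}+e^{|g^Ty|}\big)\Big]\le C\|x-y\|.$$
Hence $\{\Psi_{\delta_x}:x\in B\}$ has bounded diameter and covering numbers at most $(1+C/t^2)^d$. Dudley's inequality bounds $\mathbb E\max Z$ by $C\sqrt d$ on each of its finite subsets. The map $\mu\mapsto\Psi_\mu$ is affine, so the same bound holds for the image of any finite family of finitely supported distributions.

Put $\eta=1/\sqrt{dm}$. Choose a finite family $X$ of finitely supported distributions, containing $\delta_0$, whose open $\mathcal{SW}$-balls of radius $\eta$ cover $\mathcal P(B)$. Apply the majorizing measure theorem to $\{\Psi_\mu:\mu\in X\}$. By (13), we obtain subsets $X_0=\{\delta_0\},X_1,\dots$ of $X$ with $|X_j|\le2^{2^j}$ and
$$\max_{\mu\in X}\sum_j2^{j/2}\min_{\nu\in X_j}\mathcal{SW}^2(\mu,\nu)\le\frac8d\cdot C\sqrt d.$$
Theorem 4.5 gives a map $E_0:X\to\mathbb R^m$ that preserves the inner products $\langle Q_\mu,Q_\nu\rangle$ up to $C\eta$.

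Take a continuous partition of unity $(\alpha_\nu)_{\nu\in X}$ subordinate to the covering, and set $E(\mu)=\sum_\nu\alpha_\nu(\mu)E_0(\nu)$. The function $\sum_\nu\alpha_\nu(\mu)Q_\nu$ lies within $\eta$ of $Q_\mu$, and both have norm at most $1$. By bilinearity, $E$ preserves all inner products up to $(C+2)\eta$. It therefore preserves all squared distances up to $4(C+2)\eta$. ∎

*Proof of the lower bound in Theorem 4.6.* Let $E$ be deterministic with error $\eta$. After a translation, $E(\delta_0)=0$, so $E$ preserves inner products up to $\frac32\eta$.

For a unit vector $x$, put $\mu_x=\frac12(\delta_x+\delta_{-x})$. Its quantile function is $-|v^Tx|$ for $t<1/2$ and $|v^Tx|$ otherwise. Hence
$$d\,\langle Q_{\mu_x},Q_{\mu_y}\rangle=\mathbb E|g^Tx||g^Ty|=\kappa(x^Ty),\qquad\kappa(r)=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big).$$
The Taylor coefficients of $\kappa$ are nonnegative and sum to $1$. In polar coordinates,
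$$\kappa(\cos\alpha)=\frac1\pi\int_0^{2\pi}|\cos\beta|\,|\cos(\beta-\alpha)|\,d\beta=\frac8{\pi^2}\sum_{j\in\mathbb Z}\frac{e^{2ij\alpha}}{(4j^2-1)^2}.$$

For an integer $q\ge1$, define the averaging functional
$$\Lambda f=\frac1{4q}\sum_{\ell=0}^{4q-1}(-1)^\ell f\Big(\frac{\pi\ell}{2q}\Big).$$
It sums the Fourier coefficients of $f$ at the odd multiples of $2q$. In particular, it annihilates polynomials in $\cos\alpha$ of degree less than $2q$. It follows that
$$a:=\Lambda[\kappa(\cos\alpha)]\ge\frac1{20q^4},\qquad|\Lambda[\kappa(r\cos\alpha)]|\le4^{-q}\quad\text{for }|r|\le\tfrac12.$$

Fix a unit vector $x_0$. A random choice gives $n\ge e^{cd}$ unit vectors $x_1,\dots,x_n\perp x_0$ with $|x_i^Tx_j|\le1/2$ for $i\ne j$. The matrix
$$A_{ij}=\frac da\,\Big\langle\Lambda\big[E(\mu_{x_i\cos\alpha+x_0\sin\alpha})\big],\ E(\mu_{x_j})\Big\rangle\qquad(1\le i,j\le n)$$
has rank at most $m$. It differs from the identity by at most $(4^{-q}+\frac32d\eta)/a$ in each entry.

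Let $\epsilon=c_1\sqrt{d/(m\log m)}$. For a sufficiently small universal $c_1$, and $\log m\le d\le m$, we have $c_1/\sqrt m\le\epsilon<1/4$, and the expression in Alon's bound is at least
$$\frac{c\,m\log m}{c_1^2\log(\sqrt m/c_1)}>m.$$
The hypothesis $d\ge C\log m$, with $C$ large, also ensures that $\epsilon\ge1/(2\sqrt n)$. Alon's theorem therefore forces $4^{-q}+\frac32d\eta>a\epsilon$.

Finally, choose $q=\lceil C_2\log m\rceil$ with $C_2$ large enough that $4^{-q}\le a\epsilon/2$. Then
$$\eta>\frac{a\epsilon}{3d}\ge\frac c{\sqrt{dm}\,\log^{9/2}m}.\qquad∎$$
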